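\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\title{When can the ideal adversarial loss be learned?\\ A dichotomy for nonparametric regression under arbitrary perturbation sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ideal adversarial loss is the loss of the best robust predictor for the true distribution. We determine for which attacks it can be approached from data, in nonparametric regression with an adversarial $L_q$-loss, $q<\infty$, and an unknown design density bounded above and below. Nontrivial compact perturbation sets $\Delta$ fall into two classes. In the first, the ideal loss can be approached uniformly over all bounded regression functions, with no smoothness. In the second, it cannot be approached even for a single known, infinitely differentiable function. A geometric property of $\Delta-\Delta$ separates the classes, and it also decides learnability in adversarial classification. A semialgebraic attack is learnable exactly when $\Delta-\Delta$ has no flat piece. Thus an attack along a twisted curve is learnable, while a sparse $\ell_2$- or $\ell_\infty$-attack is not. For Cantor sets the answer involves Pisot numbers. For small convex bodies and $\ell_p$-balls, the minimax excess $L_2$-risk over bounded functions has the exact order $\log\log n/\log n$. Over H\"older classes of low smoothness, these attacks halve the classical exponent.
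\end{abstract}

\section{Introduction}\label{sec:intro}

Small and deliberately chosen changes of an input can ruin the prediction of a trained model (Szegedy et al., 2014). The standard response is to judge a predictor by its worst error over a set of allowed perturbations (Madry et al., 2018). Part of this error would remain even if the distribution were known. The statistical task is to remove the rest.

Peng and Yang (2024) developed a minimax theory for this setting in nonparametric regression. For an arbitrary closed perturbation set $\Delta$, they found the ideal adversarial loss in the sup-norm. They also showed that a plug-in estimator exceeds it by no more than the ordinary estimation error. They raised the corresponding problem for integrated losses, which measure performance on a random future input. Peng and Yang (2025) then obtained the order
\begin{equation}\label{eq:py}
r^{q(1\wedge\beta)}+n^{-q\beta/(2\beta+d)}
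\end{equation}
for the minimax adversarial $L_q$-risk over $\beta$-H\"older functions, for a wide family of attacks of magnitude $r$. In (\ref{eq:py}) smoothness is essential, and the shape of the attack plays no role.

For a fixed attack, however, (\ref{eq:py}) is of constant order. It does not say whether more data bring an estimator close to the best robust predictor. This leaves a basic question: for which attacks can the ideal integrated loss be approached, and how fast?

This paper answers the first part of the question for compact perturbation sets of arbitrary shape. The roles of smoothness and shape turn out to be the reverse of those in (\ref{eq:py}). We identify a property of $\Delta$, called stability. Under a stable attack, the ideal loss can be approached uniformly over all bounded measurable regression functions, although these functions cannot be estimated uniformly. Under an unstable attack, it cannot be approached even when the regression function is smooth and known. We give a Fourier-analytic criterion for stability and classify all semialgebraic attacks, all sparse $\ell_p$-attacks and all symmetric Cantor attacks of constant ratio. For convex bodies and $\ell_p$-balls we also prove matching upper and lower bounds on the rate.

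\subsection{Related work}

\emph{Excess adversarial risk.} Minimax results in parametric models were obtained by Dan et al.\ (2020) and Xing et al.\ (2021). Liu et al.\ (2023) gave upper bounds for neural network estimators, and Zhang et al.\ (2026) derived nonparametric classification rates that depend on the geometry of the decision boundary. Bhattacharjee and Chaudhuri (2020) and Li and Telgarsky (2023) proved that particular methods approach the optimal adversarial error. Montasser et al.\ (2022) characterized robust learnability of a hypothesis class over all distributions by a combinatorial dimension. We compete with all measurable predictors under a bounded design density, and ask which perturbation sets allow this.

\emph{Conflicts and enlarged attacks.} Bhagoji et al.\ (2019) and Pydi and Jog (2020) described the optimal adversarial classification error through pairs of inputs that the adversary can move to a common point. Lemma~\ref{lem:band} is a regression version of this idea. Ashtiani et al.\ (2023) made learning easier by comparing the learner with a predictor that faces a slightly larger attack. Stability means that such an enlargement changes the benchmark by a uniformly small amount. We show that this is also necessary for learning.

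\emph{Sets that avoid prescribed differences.} Fourier decay was used by Bukh (2008) to pass from a set that avoids given differences to a coarse version of it. A related compactness argument appears in DeCorte and Pikhurko (2016). Theorem~\ref{thm:geo}(i) rests on this idea. The Cantor example adapts the argument of Salem and Zygmund on sets of uniqueness for trigonometric series (see Salem, 1963).

\emph{Other related work.} Our rate bounds use polynomial approximation and moment matching, developed for nonsmooth functionals by Lepski et al.\ (1999) and Cai and Low (2011). Robins and Ritov (1997) showed, in a different problem, that an unknown rough design can rule out uniform consistency.

\subsection{Outline}

Section~\ref{sec:setup} defines the model and the excess risk. Section~\ref{sec:main} contains the dichotomy, the criteria for stability and the rates. Section~\ref{sec:app} applies them to several families of attacks, and Section~\ref{sec:disc} lists what remains open. All proofs are in the Appendix.

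\section{Problem setup}\label{sec:setup}

Let $Q=[0,1]^d$. We observe independent pairs $(X_i,Y_i)\in Q\times\R$ with
\[
Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n.
\]
We adopt the two distributional assumptions of Peng and Yang (2024).

\begin{assumption}
The density $\mu$ of $X_i$ is unknown and lies in the class $\mathcal P_K$ of densities on $Q$ with $1/K\le\mu\le K$.
\end{assumption}

\begin{assumption}
The errors are $N(0,\sigma^2)$ and independent of the inputs, and $\sigma>0$ is known.
\end{assumption}

The perturbation set $\Delta\subset\R^d$ is fixed. Throughout, it is compact, contains $0$, and has Euclidean diameter strictly between $0$ and $1$. A perturbed input may leave $Q$, so a predictor is a Borel function $g:\R^d\to\R$. For $1\le q<\infty$, the adversarial loss and the ideal adversarial loss are
\[
L(f,\mu;g)=\int_Q\sup_{\delta\in\Delta}|f(x)-g(x+\delta)|^q\mu(x)\,dx,
\qquad L^*(f,\mu)=\inf_gL(f,\mu;g).
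\]
Estimators are jointly Borel in the data and the input, so all such suprema are universally measurable. The minimax excess risk over a class $\F$ is
\[
\Ex_n(\F,K)=\inf_{\hat g}\sup_{f\in\F,\ \mu\in\mathcal P_K}\big\{\E L(f,\mu;\hat g)-L^*(f,\mu)\big\}.
\]

Let $\F_0$ be the class of all Borel functions $f:Q\to[-1,1]$. For $\beta>0$ and $k=\lceil\beta\rceil-1$, the H\"older class $\F_\beta\subset\F_0$ consists of the functions whose partial derivatives of order at most $k$ are bounded by $1$, and whose derivatives of order $k$ are $(\beta-k)$-H\"older with constant $1$. Clipping a predictor to $[-1,1]$ does not increase its loss, and we always do so.

We also consider binary labels, with the adversarial error $\mathbb P\{g(X+\delta)\ne Y\text{ for some }\delta\in\Delta\}$. Let $\Ex_n^{\rm cl}(K)$ be the minimax excess error relative to all Borel classifiers, where $\mu\in\mathcal P_K$ and the law of $Y$ given $X$ is arbitrary. We ask two questions.
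\begin{description}
\item[Q1.] For which $\Delta$ does the minimax excess risk tend to zero?
\item[Q2.] At what rate does it do so, and which procedure attains that rate?
\end{description}

We write $|A|$ for Lebesgue measure and $\rightharpoonup$ for weak convergence in $L_2$. Functions on $Q$ are extended by zero. The Fourier transform is $\hat\nu(\omega)=\int e^{-2\pi i\langle\omega,x\rangle}d\nu(x)$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $d,q,\beta,K,\sigma$ and $\Delta$. Rate statements hold for all sufficiently large $n$.

\section{Main results}\label{sec:main}

We first express the ideal loss through the difference set
\[
D=\Delta-\Delta .
\]
We then characterize the learnable attacks, and finally turn to rates.

\subsection{Ideal adversarial loss}

The adversary can move $x$ and $y$ to a common point exactly when $x-y\in D$. Call a pair $(l,u)$ of bounded measurable functions on $Q$ a \emph{band} if
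\begin{equation}\label{eq:band}
l(x)\le u(y)\qquad\text{whenever }x-y\in D.
\end{equation}
In particular $l\le u$. The pointwise error and the loss of a band are
\[
e=\max(u-f,f-l),\qquad J(f,\mu;l,u)=\int_Qe^q\mu .
\]

\begin{lemma}\label{lem:band}
For every predictor $g$, the functions $l(x)=\inf_{\delta\in\Delta}g(x+\delta)$ and $u(x)=\sup_{\delta\in\Delta}g(x+\delta)$ form a band with the same loss as $g$. For $f\in\F_0$, the ideal loss $L^*(f,\mu)$ is the infimum of $J(f,\mu;l,u)$ over all bands.
\end{lemma}

A pair $(A,B)$ of measurable subsets of $Q$ is \emph{conflict-free} if $x-y\notin D$ for all $x\in A$ and $y\in B$. It is \emph{$\varepsilon$-separated} if $\operatorname{dist}(x-y,D)>\varepsilon$ for all such $x,y$.

\begin{definition}
The removal modulus of $\Delta$ is
\[
\kappa(\varepsilon)=\sup_{(A,B)\ \text{conflict-free}}\ \ \inf_{(A',B')\ \varepsilon\text{-separated}}\big\{|A\setminus A'|+|B\setminus B'|\big\}.
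\]
The attack $\Delta$ is \emph{stable} if $\kappa(\varepsilon)\to0$ as $\varepsilon\to0$.
\end{definition}

In words, any two sets that the adversary cannot confuse can be trimmed slightly so that a slightly stronger adversary cannot confuse them either.

For $1/\rho$ an integer, partition $Q$ into cubes of side $\rho$. Let $\mathcal B_\rho$ be the finite set of bands that are constant on these cells and take values in $\rho\mathbb Z\cap[-1,1]$.

\begin{lemma}\label{lem:grid}
For all $f\in\F_0$ and $\mu\in\mathcal P_K$,
\[
\min_{(l,u)\in\mathcal B_\rho}J(f,\mu;l,u)\le L^*(f,\mu)+q2^{q-1}\big\{\rho+2K\kappa(2\sqrt d\rho)\big\}.
\]
\end{lemma}

\subsection{Learnable attacks}

The following theorem answers Q1.

\begin{theorem}[Dichotomy]\label{thm:main}
Fix $1\le q<\infty$ and $\beta>0$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\Delta$ is stable.
\item[(b)] $\Ex_n(\F_0,K)\to0$ for every $K$.
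\item[(c)] $\Ex_n(\F_\beta,K)\to0$ for every $K$.
\item[(d)] $\Ex_n^{\rm cl}(K)\to0$ for every $K$.
\end{enumerate}
If $\Delta$ is unstable, there is an infinitely differentiable $f\in\F_\beta$, with $H=\|f\|_\infty>0$, that has the following property. For every $\eta\in(0,1)$ there is $K$ such that, for every $n$ and every estimator $\hat g$, some $\mu\in\mathcal P_K$ satisfies
\begin{equation}\label{eq:fail}
L^*(f,\mu)\le\eta H^q\qquad\text{and}\qquad\E L(f,\mu;\hat g)\ge(1-\eta)H^q .
\end{equation}
\end{theorem}

The zero predictor always has loss at most $H^q$. So (\ref{eq:fail}) says that no estimator improves much on this trivial guarantee, although an almost perfect robust predictor exists. The estimator may know $f$, and $n$ is arbitrary, so no finite amount of unlabeled data helps either. Nothing of this kind happens in the sup-norm. There the plug-in estimator of Peng and Yang (2024) approaches the ideal loss over $\F_\beta$ for every $\Delta$.

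The next theorem makes stability checkable. A probability measure $\nu$ is a \emph{Rajchman measure} if $\hat\nu(\omega)\to0$ as $\|\omega\|\to\infty$. We say that $D$ has a \emph{flat piece} if some nonempty relatively open subset of $D$ lies in an affine hyperplane.

\begin{theorem}[Geometric criteria]\label{thm:geo}
\leavevmode
\begin{enumerate}
\item[(i)] If the supports of the Rajchman measures carried by $D$ have dense union in $D$, then $\Delta$ is stable. This holds if $D$ is the closure of its interior, and also if $\Delta$ is the support of a Rajchman measure.
\item[(ii)] If $D$ has a flat piece, then $\Delta$ is unstable. Moreover, for $q=2$ there is an infinitely differentiable $f\in\F_\beta$ with $\inf_n\Ex_n(\{f\},K)>0$ for every $K>1$.
\item[(iii)] A semialgebraic $\Delta$ is stable if and only if $D$ has no flat piece.
\end{enumerate}
\end{theorem}

Part (iii) covers every attack described by finitely many polynomial equations and inequalities. Together with (ii), it shows that when such an attack is unlearnable for $q=2$, it is so already for designs arbitrarily close to uniform.

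\subsection{Minimax rates of convergence}

No uniformly consistent estimator of $f$ exists over $\F_0$, so the usual plug-in argument is unavailable. But the loss of a band in $\mathcal B_\rho$ depends only on the mass of each cell and the distribution of $f(X)$ within it. These can be estimated through moments. Let $\mathrm{He}_j$ be the $j$th monic Hermite polynomial, and set
\[
\rho=1/\lceil n^{1/(2d)}\rceil,\qquad k=\lfloor\log n/(4\log\log n)\rfloor .
\]
\begin{description}
\item[Step 1.] For each cell $S$ and $0\le j\le k$, compute
$\hat M_{S,j}=n^{-1}\sum_i\one_S(X_i)\,\sigma^j\mathrm{He}_j(Y_i/\sigma)$.
\item[Step 2.] For a band in $\mathcal B_\rho$ with values $l_S,u_S$ on $S$, let $\sum_{j\le k}c_{S,j}y^j$ be the best uniform polynomial approximation of $\max(u_S-y,y-l_S)^q$ on $[-1,1]$. Choose the band $(\hat l,\hat u)$ that minimizes $\hat J=\sum_{S,j}c_{S,j}\hat M_{S,j}$.
\item[Step 3.] With the convention $\max\emptyset=-1$, output
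\begin{equation}\label{eq:output}
\hat g(z)=\max\{\hat l(x):x\in Q\cap(z-\Delta)\}.
\end{equation}
\end{description}

\begin{theorem}[Upper bound]\label{thm:upper}
\leavevmode
\begin{enumerate}
\item[(i)] For every $\Delta$, the estimator (\ref{eq:output}) gives
\[
\Ex_n(\F_0,K)\lesssim\kappa\big(2\sqrt d\,n^{-1/(2d)}\big)+\frac{\log\log n}{\log n}.
\]
\item[(ii)] If $\kappa(\varepsilon)\le C\varepsilon^\gamma$ for some $0<\gamma\le1$, then
\[
\Ex_n(\F_\beta,K)\lesssim n^{-\beta/(2\beta+d)}+(\log n/n)^{\gamma/(2\gamma+d)}.
\]
If the estimator knows $\mu$, the first term alone is attainable, for every $\Delta$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:main}, the estimator (\ref{eq:output}) is therefore uniformly consistent for every learnable attack.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $q=2$ and $K\ge2$. Suppose that $D$ contains a point $v=(r,0,\dots,0)$ with $0<r\le1/20$, and that some linear functional $\lambda$ satisfies $\lambda(v)=\max_D\lambda>0$. Then, for every $\beta>0$,
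\[
\Ex_n(\F_0,K)\gtrsim\frac{\log\log n}{\log n},\qquad
\Ex_n(\F_\beta,K)\gtrsim\frac{n^{-\beta/(2\beta+d)}}{(\log n)^2}.
\]
Both bounds hold already for one fixed and known design density.
\end{theorem}

\section{Applications}\label{sec:app}

\subsection{Convex and $\ell_p$-attacks}

\begin{example}\label{ex:convex}
Let $\Delta$ be a convex set with nonempty interior, and put $\gamma=1$; or let $\Delta$ be an $\ell_p$-ball with $0<p<1$, and put $\gamma=p$. Then $\kappa(\varepsilon)\le C\varepsilon^\gamma$, so $\Delta$ is stable. If also $q=2$, $K\ge2$ and $\operatorname{diam}\Delta\le1/20$, then
\[
\Ex_n(\F_0,K)\asymp\frac{\log\log n}{\log n}.
\]
For $0<\beta\le\gamma$, the excess risk $\Ex_n(\F_\beta,K)$ is $n^{-\beta/(2\beta+d)}$ up to logarithmic factors. If the estimator is told $\mu$, this last statement holds for every $\beta>0$.
\end{example}

Without an attack, the corresponding rates are a constant and $n^{-2\beta/(2\beta+d)}$. The attack thus has two opposite effects. It creates a dimension-free rate where learning was impossible, because the best robust predictor cannot follow fine details of $f$. It also halves the exponent on H\"older classes, because the maximum in the pointwise error $e$ puts a kink into the squared loss.

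\subsection{Sparse attacks}

Sparse attacks are among the examples of Peng and Yang (2024), where they give the same sup-norm rates as full balls. For integrated losses they behave differently.

\begin{example}\label{ex:sparse}
Let $\Delta=\{\delta:\|\delta\|_p\le R,\ \|\delta\|_0\le s\}$, where $0<p\le\infty$ and $1\le s<d$. Then $\Delta$ is stable if and only if $p\le1$ and $s>d/2$.
\end{example}

For instance, the Euclidean attack is learnable, but it ceases to be so when the adversary must leave one coordinate of its choice untouched.

\subsection{Curved and fractal attacks}

\begin{example}\label{ex:thin}
\leavevmode
\begin{enumerate}
\item[(i)] The curve $\Delta=\{R(s,s^2,\dots,s^d):0\le s\le1\}$ is stable in every dimension. Every attack contained in a hyperplane is unstable.
\item[(ii)] Let $d=1$, $\theta>2$, and $\Delta=\{\sum_{j\ge1}\epsilon_j\theta^{-j}:\epsilon_j\in\{0,1\}\}$. Then $\Delta$ is unstable if and only if $\theta>3$ and $\theta$ is a Pisot number, that is, an algebraic integer whose other conjugates all have modulus less than $1$.
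\end{enumerate}
\end{example}

Thus the ideal loss can be learned for $\theta=3.99$ and for $\theta=4.01$, but not for $\theta=4$. No threshold on the dimension of $\Delta$ can replace stability.

\begin{remark}
For the curve with $d\ge3$, and for the Cantor sets with $\theta>3$, we have $|D|=0$. The sets $X_i+\Delta$ are then almost surely disjoint, so the empirical adversarial loss can be made zero whatever the responses are. The estimator (\ref{eq:output}) still detects the conflicts, because it imposes (\ref{eq:band}) on whole cells.
\end{remark}

\section{Discussion}\label{sec:disc}

Under the usual assumptions of random design regression, whether the ideal integrated adversarial loss can be learned depends on the perturbation set alone. The answer is the same for bounded and for smooth regression functions, for every finite $q$, and for classification.

Our answer to Q2 is less complete than our answer to Q1. The proof of Theorem~\ref{thm:geo}(i) uses compactness and gives no bound on $\kappa$. We do not know whether $\kappa$ decays polynomially for every stable semialgebraic attack. In Example~\ref{ex:convex} we have not determined the logarithmic factors for H\"older classes, nor the exponent when $\beta>\gamma$ and the design is unknown. Attacks that vary with the input, including those truncated at the boundary of $Q$, are not treated here.

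\appendix
\section*{Appendix}
\renewcommand{\thesection}{A.\arabic{section}}

\section{Proof of Lemma~\ref{lem:band}}

If $x-y\in D$, then $x+\delta=y+\delta'$ for some $\delta,\delta'\in\Delta$. Hence $l(x)\le g(x+\delta)\le u(y)$. Also $\sup_\delta|f(x)-g(x+\delta)|=e(x)$. This proves the first claim, and it shows that $\inf J\le L^*$.

Conversely, take any band. Clipping it to $[-1,1]$ preserves (\ref{eq:band}) and does not increase $e=\max(|u-f|,|l-f|)$. By Lusin's theorem, $l$ is continuous on a compact set $T\subset Q$ whose complement has $\mu$-mass at most $\eta$. Put
\[
g(z)=\max\{l(x):x\in T\cap(z-\Delta)\},
\]
with $\max\emptyset=-1$. This function is upper semicontinuous. By (\ref{eq:band}), $l(y)\le g(y+\delta)\le u(y)$ for all $y\in T$ and $\delta\in\Delta$. Therefore $L(f,\mu;g)\le J(f,\mu;l,u)+2^q\eta$. Let $\eta\to0$. \qed

\medskip
For a band in $\mathcal B_\rho$ we may take $T=Q$, since the upper level sets of $g$ are then $\sigma$-compact. So the predictor (\ref{eq:output}) is Borel, and its loss is at most that of its band.

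\section{Proof of Lemma~\ref{lem:grid}}

Put $\varepsilon=2\sqrt d\rho$ and fix $\kappa'>\kappa(\varepsilon)$. If $(A',B')$ is $\varepsilon$-separated, then the unions of the cells that meet $A'$ and $B'$ are conflict-free. Hence every conflict-free pair $(A,B)$ admits a conflict-free pair $(\bar A,\bar B)$ of unions of cells with
\begin{equation}\label{eq:cells}
|A\setminus\bar A|+|B\setminus\bar B|\le\kappa'.
\end{equation}

Let $(l,u)$ be a band with values in $[-1,1]$. For $1\le j\le2/\rho$, the sets $A_j=\{l\ge-1+j\rho\}$ and $B_j=\{u<-1+j\rho\}$ are conflict-free. Apply (\ref{eq:cells}) to each pair, and define
\[
\bar l=-1+\rho\sum_j\one_{\bar A_j},\qquad\bar u=1-\rho\sum_j\one_{\bar B_j}.
\]
If $x-y\in D$, then $\one_{\bar A_j}(x)+\one_{\bar B_j}(y)\le1$ for each $j$. So $(\bar l,\bar u)\in\mathcal B_\rho$. Moreover,
\[
\bar l\ge l-\rho-\rho\sum_j\one_{A_j\setminus\bar A_j},\qquad
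\bar u\le u+\rho\sum_j\one_{B_j\setminus\bar B_j}.
\]
The pointwise errors therefore satisfy $\int(\bar e-e)_+\mu\le\rho+2K\kappa'$. Both take values in $[0,2]$, where $s\mapsto s^q$ is increasing and $q2^{q-1}$-Lipschitz. Lemma~\ref{lem:band} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:main}}

We say that conflict-free pairs $(A_j,B_j)$ \emph{oscillate at} $t\in D$ if
\begin{equation}\label{eq:osc}
\one_{A_j}\rightharpoonup a,\qquad\one_{B_j}\rightharpoonup b,\qquad
\Gamma(t):=\int a(y+t)b(y)\,dy>0 .
\end{equation}
The function $\Gamma$ is continuous and nonnegative.

\begin{lemma}\label{lem:osc}
If $D$ has a flat piece, or if $\Delta$ is unstable, then some sequence of conflict-free pairs oscillates at a point $t\in D\setminus\{0\}$.
\end{lemma}

\begin{proof}
If $0$ is isolated in $D$, then $\Delta$ is finite, and each nonzero point of $D$ is a flat piece. So whenever $D$ has a flat piece, it has one that contains a point $t\ne0$. Let $w$ be a unit normal of its hyperplane. Since $\|t\|<1$, there is a small ball $W$ such that $W$ and $W+t$ are disjoint subsets of $Q$, and $D\cap(t+W-W)$ lies in the hyperplane. Put
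\begin{equation}\label{eq:stripes}
A_j=\{y+t:y\in W,\ \cos(j\langle w,y\rangle)>0\},\qquad
B_j=\{y\in W:\cos(j\langle w,y\rangle)<0\}.
\end{equation}
If $y,y'\in W$ and $y+t-y'\in D$, then $\langle w,y\rangle=\langle w,y'\rangle$. So these pairs are conflict-free. Their weak limits are $\one_{W+t}/2$ and $\one_W/2$, and they oscillate at $t$.

Now let $\Delta$ be unstable. There are $\eta>0$ and conflict-free pairs $(A_j,B_j)$ such that
\begin{equation}\label{eq:far}
|A_j\setminus A'|+|B_j\setminus B'|\ge\eta\quad\text{for every $(1/j)$-separated pair }(A',B').
\end{equation}
Pass to a subsequence with weak limits $a,b$, and suppose that $\Gamma=0$ on $D$. If $x$ and $y$ are Lebesgue density points of $\{a>0\}$ and $\{b>0\}$, then $\Gamma(x-y)>0$, and so $x-y\notin D$. Choose compact sets $A',B'\subset Q$ of such density points that omit measure less than $\eta/3$ from $\{a>0\}$ and $\{b>0\}$, respectively. By compactness, $(A',B')$ is $\varepsilon$-separated for some $\varepsilon>0$. But
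\[
|A_j\setminus A'|\to\int_{Q\setminus A'}a<\eta/3,
\]
and likewise for $B_j$. This contradicts (\ref{eq:far}).

Thus $\Gamma(t)>0$ for some $t\in D$. If $t=0$ is the only such point, then $0$ is isolated in $D$ by continuity of $\Gamma$, and the first paragraph applies.
\end{proof}

\emph{Oscillation at $t\ne0$ implies (\ref{eq:fail}).} By (\ref{eq:osc}), there are $\alpha>0$ and a ball $W$ of radius less than $\|t\|/3$ such that
\[
T=\{y\in W:a(y+t)\ge\alpha,\ b(y)\ge\alpha\}
\]
has positive measure. For small $H>0$, choose an infinitely differentiable $f\in\F_\beta$ with $|f|\le H$, such that $f=H$ on $T+t$ and $f=-H$ on $T$. Put $\tau=\eta2^{-q}$ and
\[
p_j=\frac1{2|T|}\Big(\frac{\one_{A_j\cap(T+t)}}a+\frac{\one_{B_j\cap T}}b\Big),\qquad
\mu_j=\tau+(1-\tau)\frac{p_j}{\int p_j}\quad\text{on }Q,
\]
where $0/0=0$. Then $\int p_j\to1$. For large $j$ we have $\mu_j\in\mathcal P_K$ with $K=1/\tau+1/(\alpha|T|)$, and
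\[
\mu_j\rightharpoonup\mu_\infty=\tau+(1-\tau)\frac{\one_{T+t}+\one_T}{2|T|}.
\]

The functions $l=H(2\one_{A_j}-1)$ and $u=H(1-2\one_{B_j})$ form a band. Its error is zero where $p_j>0$, and at most $2H$ elsewhere. Hence
\[
L^*(f,\mu_j)\le\tau(2H)^q=\eta H^q .
\]
On the other hand, every band satisfies
\begin{equation}\label{eq:pair}
e(y)+e(y+t)\ge u(y)-f(y)+f(y+t)-l(y+t)\ge f(y+t)-f(y).
\end{equation}
The right side equals $2H$ on $T$. By convexity, $L^*(f,\mu_\infty)\ge(1-\tau)H^q$.

Fix $n$ and an estimator. Since $f$ is fixed, averaging over the errors gives
\[
\E L(f,\mu;\hat g)=\int_{Q^{n+1}}G(x_0,\dots,x_n)\prod_{i=0}^n\mu(x_i)\,dx_0\cdots dx_n,
\]
where $x_0$ is the test point and the bounded function $G$ does not depend on $\mu$. The densities $\mu_j^{\otimes(n+1)}$ are uniformly bounded, and they converge against products of functions of the single points $x_i$. So they converge weakly to $\mu_\infty^{\otimes(n+1)}$. Consequently,
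\begin{equation}\label{eq:limit}
\lim_j\E L(f,\mu_j;\hat g)=\E L(f,\mu_\infty;\hat g)\ge L^*(f,\mu_\infty).
\end{equation}
Since $\tau<\eta$, any sufficiently large $j$ gives (\ref{eq:fail}).

For classification, use the same densities and the labels $Y=\one\{f(X)>0\}$. By inner regularity we may take $A_j$ compact without changing its weak limit. The classifier $\one_{A_j+\Delta}$ has adversarial error at most $\tau$ under $\mu_j$. For each $y\in T$, every classifier can be made to err at $y$ or at $y+t$. So its error under $\mu_\infty$ is at least $(1-\tau)/2$. The argument for (\ref{eq:limit}) now gives $\Ex_n^{\rm cl}(K)\ge(1-3\tau)/2$ for all $n$.

Take $\eta<1/2$. By Lemma~\ref{lem:osc}, each of (c) and (d) then implies (a).

\medskip
\emph{Stability is sufficient.} Theorem~\ref{thm:upper}(i), whose proof uses only Lemmas~\ref{lem:band} and~\ref{lem:grid}, shows that (a) implies (b). Clearly (b) implies (c).

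For (d), consider any classifier $g$. Let $A$ and $B$ be the sets of $x\in Q$ for which $g$ is identically $1$, respectively $0$, on $x+\Delta$. They are conflict-free, and the adversarial accuracy of $g$ is
\[
\mathbb P(X\in A,Y=1)+\mathbb P(X\in B,Y=0).
\]
Maximize the empirical version of this quantity over conflict-free pairs of unions of cells, and output $\one_{A+\Delta}$. There are at most $4^{\rho^{-d}}$ such pairs. By (\ref{eq:cells}) and Hoeffding's inequality, the expected excess error is at most $K\kappa(2\sqrt d\rho)+C(n\rho^d)^{-1/2}$. This tends to zero when $\rho\asymp n^{-1/(2d)}$. \qed

\medskip
The proof also shows that
\begin{equation}\label{eq:criterion}
\Delta\text{ is unstable}\iff\text{some conflict-free pairs oscillate at a point of }D\setminus\{0\}.
\end{equation}

\section{Proof of Theorem~\ref{thm:geo}}

(i) Let $(A_j,B_j)$ be conflict-free with weak limits $a,b$, and put $\Gamma_j(t)=|A_j\cap(B_j+t)|$. Then $\Gamma_j=0$ on $D$. The transforms $\hat\Gamma_j=\hat\one_{A_j}\overline{\hat\one_{B_j}}$ are bounded by $1$ and converge pointwise to $\hat\Gamma$. By Plancherel's theorem, they and $\hat\Gamma$ have $L_1$-norm at most $1$. For a Rajchman measure $\nu$ carried by $D$, and any $R>0$,
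\[
\int\Gamma\,d\nu=\int(\Gamma-\Gamma_j)\,d\nu
\le\int_{\|\omega\|\le R}|\hat\Gamma-\hat\Gamma_j|\,d\omega+2\sup_{\|\omega\|>R}|\hat\nu(\omega)|.
\]
Let $j\to\infty$ and then $R\to\infty$. Since $\Gamma$ is continuous and nonnegative, it vanishes on the support of $\nu$. By density it vanishes on $D$, and (\ref{eq:criterion}) gives stability.

For the first special case, use uniform measures on balls inside $D$. For the second, let $\nu$ be a Rajchman measure with support $\Delta$. The difference of two independent draws from $\nu$ has support $D$ and Fourier transform $|\hat\nu|^2$.

\medskip
(ii) Instability follows from Lemma~\ref{lem:osc} and (\ref{eq:criterion}). For the second claim, use the sets (\ref{eq:stripes}). Let $\varphi\ge0$ be a smooth function supported in $W$, with $I=\int\varphi>0$. Take it so small that $f=\varphi(\cdot-t)-\varphi$ lies in $\F_\beta$.

Fix $0<\tau<1-1/K$. Let $\mu_j$ be proportional to $1+\tau$ on $A_j\cup B_j$, to $1-\tau$ on the rest of $W\cup(W+t)$, and to $1$ elsewhere. Then $\mu_j\rightharpoonup1$, and $\mu_j\in\mathcal P_K$ for large $j$. By (\ref{eq:pair}), $L^*(f,1)\ge\int f^2$.

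For $s>0$, the band $l=s\one_{A_j}$, $u=s(1-\one_{B_j})$ satisfies
\[
e^2\le f^2+s^2-2f_+l+2f_-u,
\]
where $f_\pm$ are the positive and negative parts of $f$. Hence
\[
\limsup_jL^*(f,\mu_j)\le\int f^2+s^2-s(1+\tau)I+s(1-\tau)I.
\]
Take $s=\tau I$ and apply (\ref{eq:limit}). This gives $\Ex_n(\{f\},K)\ge\tau^2I^2$ for every $n$.

\medskip
(iii) We use two published facts.
\begin{itemize}
\item A semialgebraic set is a finite disjoint union of connected, real-analytic, semialgebraic submanifolds $S$, and each satisfies $\dim(\bar S\setminus S)<\dim S$ (Bochnak et al., 1998, Sections 2.8--2.9).
\item If a connected real-analytic submanifold of $\R^d$ lies in no affine hyperplane, then it is of finite type, and every smooth compactly supported density on it has a Fourier transform that vanishes at infinity (Stein, 1993, Chapter VIII, Section 3.2). In full dimension this is the Riemann--Lebesgue lemma.
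\end{itemize}

The set $D$ is semialgebraic by the Tarski--Seidenberg theorem. Suppose that it has no flat piece, and let $W$ be an open set meeting $D$. Among the submanifolds in the decomposition of $D$ that meet $W$, choose $S$ of largest dimension. Inside $W$, the closures of the others meet $S$ in sets of smaller dimension. Hence $S\cap W$ contains a nonempty relatively open subset of $D$. It follows that $S$ lies in no hyperplane, so $S\cap W$ carries a Rajchman measure. Part (i) gives stability. The converse is part (ii). \qed

\section{Proof of Theorem~\ref{thm:upper}}

(i) The functions approximated in Step 2 are uniformly bounded and uniformly Lipschitz. By Jackson's theorem, the approximation error is at most $C/k$. The approximating polynomials are uniformly bounded on $[-1,1]$, so their Chebyshev expansions give $\sum_j|c_{S,j}|\le C^k$.

If $Y\sim N(y,\sigma^2)$, with $|y|\le1$ and $j\le k$, then
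\[
\E\,\sigma^j\mathrm{He}_j(Y/\sigma)=y^j,\qquad
\E\{\sigma^j\mathrm{He}_j(Y/\sigma)\}^2=\sum_{i=0}^j\binom ji^2i!\,\sigma^{2i}y^{2(j-i)}\le(Ck)^k.
\]
So $\hat M_{S,j}$ is unbiased for $\int_Sf^j\mu$, with variance at most $(Ck)^kn^{-1}\int_S\mu$. Sum the expected absolute errors over $j$ and over the $\rho^{-d}$ cells, and apply the Cauchy--Schwarz inequality. This gives
\[
\E\max_{\mathcal B_\rho}|\hat J-J|\le\frac Ck+(Ck)^{k/2}(n\rho^d)^{-1/2}\lesssim\frac1k+n^{1/8-1/4}.
\]
The loss of (\ref{eq:output}) is at most $\min_{\mathcal B_\rho}J+2\max_{\mathcal B_\rho}|\hat J-J|$. Now apply Lemma~\ref{lem:grid}.

\medskip
(ii) From the first half of the sample, construct a $[-1,1]$-valued estimator $\tilde f$ with
\[
\E\int|\tilde f-f|\mu\lesssim n^{-\beta/(2\beta+d)}
\]
uniformly over $\F_\beta$ and $\mathcal P_K$. This is the classical rate (Stone, 1982; see also Peng and Yang, 2025, Theorem 1 with $r=0$). Replacing $f$ by $\tilde f$ changes the loss of any $[-1,1]$-valued band or predictor by at most $q2^{q-1}\int|\tilde f-f|\mu$.

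Minimize over $\mathcal B_\rho$ the average of $\max(u-\tilde f,\tilde f-l)^q$ at the remaining design points, and output (\ref{eq:output}). The logarithm of the cardinality of $\mathcal B_\rho$ is at most $C\rho^{-d}\log(3/\rho)$. By Hoeffding's inequality and Lemma~\ref{lem:grid}, the excess risk is at most a constant times
\[
n^{-\beta/(2\beta+d)}+\rho^\gamma+\Big(\frac{\log(3/\rho)}{n\rho^d}\Big)^{1/2}.
\]
Take $\rho\asymp(\log n/n)^{1/(2\gamma+d)}$.

If $\mu$ is known, replace $\tilde f$ by the nearest element of a finite $1/n$-net of $\F_\beta$ in $L_1(\mu)$. Output a predictor whose loss for that element is within $1/n$ of ideal. The same Lipschitz bound gives the claim. \qed

\section{Proof of Theorem~\ref{thm:lower}}

We need a distribution whose low moments are those of a symmetric law, but whose median is not zero.

\begin{lemma}\label{lem:prior}
Let $k\ge2$ and $\tau=\sin(1/(8k))$. There is a probability measure $\nu$ on $[-1,1]$ whose odd moments of order at most $k$ vanish, whose second moment is $1/(7k)$, and which satisfies $\nu\{\tau\}\ge3/4$.
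\end{lemma}

\begin{proof}
Let $M=7k$ and $N=8k$, and consider the Fej\'er kernel
\[
F(\vartheta)=\sum_{|j|<M}\Big(1-\frac{|j|}M\Big)e^{ij\vartheta}=\frac{\sin^2(M\vartheta/2)}{M\sin^2(\vartheta/2)}.
\]
Put $\vartheta_j=(1+2\pi j)/N$ for $0\le j<N$, and let $\nu$ place mass $F(\vartheta_j)/N$ at $\sin\vartheta_j$. Averaging over the $\vartheta_j$ integrates trigonometric polynomials of degree less than $N$ exactly. So for $0\le j\le k$, the $j$th moment of $\nu$ is $(2\pi)^{-1}\int_{-\pi}^\pi F(\vartheta)\sin^j\vartheta\,d\vartheta$. This equals $1$ for $j=0$, zero for odd $j$, and $1/M$ for $j=2$. Finally, $F(\vartheta_0)/N\ge(32/7)\sin^2(7/16)>3/4$.
\end{proof}

\emph{A bound for every band.} Rescale $\lambda$ so that its restriction to $Q$ lies in $\frac12\F_\beta$, or in $\frac12\F_0$ for the first claim. Put $e_0=\lambda(v)/2$ and $I=\{x\in Q:r\le x_1\le1-r\}$. Let
\[
\mu=\frac1{1-r}\ \text{ on }I,\qquad\mu=\frac1{2(1-r)}\ \text{ on }Q\setminus I.
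\]
Then $\mu\in\mathcal P_2$. Let $f=\lambda+z$, where $z$ is supported in $I$. For any band, put $m=(l+u)/2$.

On $I$ we use the identity $2e=(u-f)+(f-l)+2|f-m|$. We use $e\ge u-f$ where $x_1<r$, and $e\ge f-l$ where $x_1>1-r$. This gives
\begin{align*}
2(1-r)\int e\mu
&\ge\int_{x_1\le1-r}(u-f)+\int_{x_1\ge r}(f-l)+2\int_I|f-m|\\
&\ge(1-r)\lambda(v)+2\int_I|f-m| .
\end{align*}
The last step uses $l(x+v)\le u(x)$ and the cancellation of the two integrals of $z$. Since $e^2\ge2e_0e-e_0^2$, we obtain
\begin{equation}\label{eq:cert}
J(f,\mu;l,u)\ge e_0^2+2e_0\int_I|f-m|\mu .
\end{equation}

\emph{The prior.} Fix a smooth $[0,1]$-valued function that is supported inside the unit cube and equals $1$ on $99\%$ of it. Pack $I$ with cubes of side $h$, and let $\varphi_i$ be the rescaled copy of this function on the $i$th cube. Put $\Phi=\sum_i\varphi_i$. Since $\int_I\mu\ge18/19$, the set $\{\Phi=1\}$ has $\mu$-mass at least $0.9$ when $h$ is small.

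Take $k=\lceil3\log n/\log\log n\rceil$ in Lemma~\ref{lem:prior}. Draw $s_i$ independently from $\nu$, and draw one independent uniform sign $\epsilon$. For an amplitude $0<a\le e_0/10$, put
\[
f=\lambda+a\epsilon\sum_is_i\varphi_i .
\]
Let $s\sim\nu$, and write $\Lambda=e_0^2+2e_0a\,\E|s|\int\Phi\mu$. We compare both the ideal loss and the loss of an estimator with $\Lambda$.

\medskip
\emph{The ideal loss.} The functions $\lambda+a\epsilon\tau\mp e_0$ form a band, because $\max_D\lambda=2e_0$. Its pointwise error is $e_0+a|\sum_is_i\varphi_i-\tau|$.

Everywhere, $\E|\Phi s-\tau|\le\Phi\E|s|+\tau$. Where $\Phi=1$, the atom of $\nu$ gives the better bound $\E|s|-\tau/2$. Also $\E(\Phi s-\tau)^2\le1/(7k)+\tau^2\le2\tau$. Averaging over the prior,
\begin{equation}\label{eq:ideal}
\E L^*(f,\mu)\le\Lambda-0.7e_0a\tau+2a^2\tau\le\Lambda-e_0a\tau/2 .
\end{equation}

\emph{The loss of an estimator.} Given the design, the observations in cube $j$ have a sufficient statistic with law $N(b_j\epsilon s_j,1)$. Here $b_j^2\le a^2n_j/\sigma^2$, and $n_j$ is the number of design points in the cube.

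Suppose that $b_j\le1$. Expand the mixture densities for $\epsilon=\pm1$ in Hermite polynomials relative to $N(0,1)$. The terms of order at most $k$ agree. So the total variation distance between the two mixtures is at most $(\sum_{i>k}1/i!)^{1/2}\le(k!)^{-1/2}$.

Fix a cube $i$. By Pinsker's inequality, deleting its bump from the responses changes the joint law of the data and $\epsilon s_i$ by at most $a\sqrt{nh^d}/\sigma$ in total variation. After this deletion, the data are independent of $s_i$ given $\epsilon$. At most $n$ cubes are occupied. Hence the joint law of the data and $\epsilon s_i$ is within
\[
\zeta=\frac{a\sqrt{nh^d}}\sigma+\mathbb P\big(\max_jb_j>1\big)+n(k!)^{-1/2}
\]
of a law under which $\epsilon s_i$ keeps its distribution and is independent of the data.

Let $m$ be the midpoint of the estimator's band. To bound $|f-m|$ from below, we may clip $m-\lambda$ to $[-a,a]$. Since $\epsilon s_i$ is symmetric, its median is zero. Thus, for $x$ in cube $i$,
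\[
\E|f(x)-m(x)|\ge a\varphi_i(x)\E|s|-2a\zeta .
\]
By (\ref{eq:cert}), $\E L(f,\mu;\hat g)\ge\Lambda-4e_0a\zeta$. Together with (\ref{eq:ideal}), this shows that the Bayes excess risk is at least $e_0a\tau/4$ whenever $\zeta\le\tau/16$.

\medskip
\emph{Choice of parameters.} We have $\tau\asymp\log\log n/\log n$ and $n(k!)^{-1/2}=n^{-1/2+o(1)}$.

For $\F_0$, take $a=\min(e_0/10,\sigma)$ and $h=n^{-3/d}$. With probability at least $1-1/n$, no cube contains two design points. So $\zeta=o(\tau)$, and the first bound follows.

For $\F_\beta$, take $h=(n\log^2n)^{-1/(2\beta+d)}$ and $a=ch^\beta$, with $c$ so small that $f\in\F_\beta$. Then $a\sqrt{nh^d}=c/\log n$. By Chernoff's inequality, all $n_j\le4nh^d$ with probability at least $1-1/n$. Again $\zeta=o(\tau)$. Finally, $a\tau\gtrsim n^{-\beta/(2\beta+d)}(\log n)^{-2}$. \qed

\section{Proof of Example~\ref{ex:convex}}

There are constants $c,s_0>0$ and a finite set $V$ of unit vectors with the following property. For each $\delta\in\Delta$, some $w\in V$ satisfies
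\begin{equation}\label{eq:cone}
\{z:\|z-\delta-sw\|\le cs^{1/\gamma}\}\subset\Delta\qquad\text{for }0<s\le s_0 .
\end{equation}
For a convex body, move toward the center of an inscribed ball, and round the direction to a sufficiently fine finite net.

For the $\ell_p$-ball of radius $R$ with $p<1$, any direction works if $\|\delta\|_p\le R/2$. Otherwise, move the largest coordinate toward zero by $s$. This lowers $\sum_i|\delta_i|^p$ by at least $pR^{p-1}s$. Adding a vector of length at most $cs^{1/p}$ raises that sum by at most $dc^ps$. So (\ref{eq:cone}) holds for small $c$.

As a union of translates of $\Delta$, the set $D$ has the same property. Let $(A,B)$ be conflict-free. By inner regularity we may assume that $A$ is compact. Put $s_1=(\varepsilon/c)^\gamma$, where $\varepsilon$ is so small that $s_1<s_0$. If $x\in A$ and $\operatorname{dist}(x-y,D)\le\varepsilon$ for some $y\in B$, then (\ref{eq:cone}) places $x$ in one of the Borel sets
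\[
A_w=\{x\in A:x+sw\notin A\text{ for all }s\in[s_1,s_0]\},\qquad w\in V.
\]
Any segment of length $s_0$ in direction $w$ meets $A_w$ in a set of diameter at most $s_1$. By Fubini's theorem, $|A_w|\le Cs_1$. Deleting these sets proves $\kappa(\varepsilon)\le C\varepsilon^\gamma$.

It remains to check the condition of Theorem~\ref{thm:lower}. For a convex body, let $v$ be the boundary point of $D$ on the positive first axis, and let $\lambda$ support $D$ at $v$. For an $\ell_p$-ball, take $v=(2R,0,\dots,0)$ and $\lambda(x)=x_1$. Theorems~\ref{thm:upper} and~\ref{thm:lower} now give the rates. \qed

\section{Proof of Example~\ref{ex:sparse}}

Let $B_S$ be the $\ell_p$-ball of radius $R$ in the coordinate subspace indexed by $S$. Then $D$ is the union of the compact sets $B_S+B_{S'}$, where $S$ and $S'$ have $s$ elements.

\emph{Case $p>1$.} Let $\delta$ have equal positive coordinates on $S$, vanish elsewhere, and satisfy $\|\delta\|_p=R$. It is an extreme point of $B_S$. So in any representation of $2\delta$ as a sum of two elements of $\Delta$, both summands agree with $\delta$ on $S$. Thus $B_S+B_S$ is the only member of the union that contains $2\delta$. Near $2\delta$, the set $D$ therefore lies in a proper coordinate subspace, and Theorem~\ref{thm:geo}(ii) applies.

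\emph{Case $2s\le d$.} Among the points $t\in D$ with $t_1>R$, choose one with the largest support. Both summands of $t$ use the first coordinate, so its support has at most $2s-1<d$ elements. Nearby points of $D$ also have first coordinate greater than $R$, and their supports contain that of $t$. By maximality, the supports are equal. Again $D$ has a flat piece.

\emph{Case $p\le1$ and $2s>d$.} Write $t\in D$ as $\delta+\delta'$ with $\delta,\delta'\in\Delta$. By shrinking coordinates we may assume that $|\delta_i|+|\delta_i'|=|t_i|$ for all $i$. On the common support of $\delta$ and $\delta'$, put $x_i=|\delta_i|^p\in[0,|t_i|^p]$. Then
\[
|\delta'_i|^p=\big(|t_i|-x_i^{1/p}\big)^p
\]
is concave in $x_i$. Minimize the sum of these terms while keeping $\sum_ix_i$ fixed. The minimum is attained at a vertex of the resulting polytope, where at most one $x_i$ is strictly inside its interval.

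We may therefore assume that the two supports share at most one index. Since $2s-1\ge d$, they extend to sets $S,S'$ of size $s$ that cover all coordinates. The set $B_S+B_{S'}$ contains $t$ and is the closure of its interior. Hence $D$ is the closure of its interior, and Theorem~\ref{thm:geo}(i) applies. \qed

\section{Proof of Example~\ref{ex:thin}}

(i) By van der Corput's lemma, the image of Lebesgue measure on $[0,1]$ under the parametrization of the curve has Fourier transform $O(\|\omega\|^{-1/d})$. Both claims follow from Theorem~\ref{thm:geo}.

\medskip
(ii) Here $D=\{\sum_{j\ge1}\epsilon_j\theta^{-j}:\epsilon_j\in\{-1,0,1\}\}$. For $\theta\le3$ this is an interval, so $\Delta$ is stable. Salem's theorem states that the law of $\sum_j\epsilon_j\theta^{-j}$, with independent fair digits in $\{0,1\}$, is a Rajchman measure whenever $\theta$ is not a Pisot number (Salem, 1963, Chapter IV). So $\Delta$ is stable in that case too.

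Now let $\theta>3$ be a Pisot number of degree $m$, with other conjugates $\theta_2,\dots,\theta_m$. Then $|D|=0$, since $D$ is covered by $3^j$ intervals of length $O(\theta^{-j})$. Put $V=(1,\theta,\dots,\theta^{m-1})$, and define $V_i$ in the same way from $\theta_i$. Traces of algebraic integers are integers, so for $j\ge0$,
\[
\theta^jV\equiv w_j:=-\sum_{i=2}^m\theta_i^jV_i\pmod{\mathbb Z^m}.
\]
The real vectors $w_j$ lie in a fixed subspace of dimension $m-1$, and $\sum_j\|w_j\|<\infty$. Let $G$ be the closed ball of radius $\sum_j\|w_j\|$ in that subspace.

For every $t\in D$ and $k\ge1$, the point $\theta^ktV$ lies modulo $\mathbb Z^m$ in
\[
Z=G+\{t'V:t'\in D\}.
\]
This set is compact and has measure zero. So there are balls $O,O'$ in $\R^m/\mathbb Z^m$ such that $O-O'$ misses the image of $Z$. The sets
\[
A_k=\{x\in[0,1]:\theta^kxV\bmod\mathbb Z^m\in O\},\qquad
B_k=\{x\in[0,1]:\theta^kxV\bmod\mathbb Z^m\in O'\}
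\]
are conflict-free.

For each nonzero $z\in\mathbb Z^m$ we have $\langle z,V\rangle\ne0$, and hence $e^{2\pi i\theta^k\langle z,V\rangle x}\rightharpoonup0$ on $[0,1]$. By Weyl's criterion, $\one_{A_k}$ and $\one_{B_k}$ converge weakly on $[0,1]$ to the positive constants $|O|$ and $|O'|$. The pairs therefore oscillate at every point of $D$, and (\ref{eq:criterion}) shows that $\Delta$ is unstable. \qed

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Ashtiani, H., Pathak, V., and Urner, R. (2023). Adversarially robust learning with tolerance. \emph{ALT}.
\item Bhagoji, A. N., Cullina, D., and Mittal, P. (2019). Lower bounds on adversarial robustness from optimal transport. \emph{NeurIPS}.
\item Bhattacharjee, R. and Chaudhuri, K. (2020). When are non-parametric methods robust? \emph{ICML}.
\item Bochnak, J., Coste, M., and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.
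\item Bukh, B. (2008). Measurable sets with excluded distances. \emph{Geom. Funct. Anal.}, 18.
\item Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39.
\item Dan, C., Wei, Y., and Ravikumar, P. (2020). Sharp statistical guarantees for adversarially robust Gaussian classification. \emph{ICML}.
\item DeCorte, E. and Pikhurko, O. (2016). Spherical sets avoiding a prescribed set of angles. \emph{Int. Math. Res. Not.}
\item Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113.
\item Li, J. D. and Telgarsky, M. (2023). On achieving optimal adversarial test error. arXiv:2306.07544.
\item Liu, C., Jiao, Y., Wang, J., and Huang, J. (2023). Non-asymptotic bounds for adversarial excess risk under misspecified models. arXiv preprint.
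\item Madry, A., Makelov, A., Schmidt, L., Tsipras, D., and Vladu, A. (2018). Towards deep learning models resistant to adversarial attacks. \emph{ICLR}.
\item Montasser, O., Hanneke, S., and Srebro, N. (2022). Adversarially robust learning: A generic minimax optimal learner and characterization. \emph{NeurIPS}.
\item Peng, J. and Yang, Y. (2024). Minimax rates of convergence for nonparametric regression under adversarial attacks. arXiv:2410.09402.
\item Peng, J. and Yang, Y. (2025). Adversarial learning for nonparametric regression: Minimax rate and adaptive estimation. arXiv:2506.01267.
\item Pydi, M. S. and Jog, V. (2020). Adversarial risk via optimal transport and optimal couplings. \emph{ICML}.
\item Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.}, 16.
\item Salem, R. (1963). \emph{Algebraic Numbers and Fourier Analysis}. Heath.
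\item Stein, E. M. (1993). \emph{Harmonic Analysis}. Princeton University Press.
\item Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 10.
\item Szegedy, C., Zaremba, W., Sutskever, I., Bruna, J., Erhan, D., Goodfellow, I., and Fergus, R. (2014). Intriguing properties of neural networks. \emph{ICLR}.
\item Xing, Y., Zhang, R., and Cheng, G. (2021). Adversarially robust estimate and risk analysis in linear regression. \emph{AISTATS}.
\item Zhang, Y., Peng, J., and Yang, Y. (2026). Nonparametric classification under adversarial attacks: Decision-boundary geometry and optimal rates. arXiv:2611.19347.
\end{list}}

\end{document}
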